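# A Known Robustness Margin Does Not Make Global Stability of Averaged Gradient-Saturated Extremum Seeking Decidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extremum seeking with a saturated gradient estimate is analyzed through the average system $\dot{\tilde\theta}=\mathrm{sat}(KH\tilde\theta)$. We prove that no algorithm recognizes its global asymptotic stability, even if it must accept only designs with a stated robustness margin. In one fixed, very large dimension, we compute from each instance of the halting problem a positive definite Hessian, a negative definite gain and a positive margin. If the computation does not halt, the origin is globally asymptotically stable under all constant perturbations of the gain and Hessian within that margin. If it halts, the nominal system has an unbounded solution. The gain can be the Newton gain of a Hessian estimate with any prescribed positive relative error bound. Consequently, every sound, algorithmically checkable family of stability conditions misses robustly stable designs, and some of these designs have no global semialgebraic Lyapunov function. The proof uses a saturated network that tests its own coefficients. The result concerns verification of a given gain, not synthesis, and the margin depends on the instance.

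**Keywords:** Extremum seeking control; Saturation; Robust stability; Undecidability; Lyapunov certificates.

## 1 Introduction

Extremum seeking control (ESC) steers the input of an unknown map toward an optimizer by probing the map with periodic signals [2]. Silva, Coutinho, Oliveira, Krstić and Tarbouriech [1] studied multivariable ESC with a saturated gradient estimate. They allow a non-diagonal gain $K$ and confine the constant Hessian $H$ to a polytope. Their linear matrix inequalities (LMIs) certify stability of the average system in an ellipsoid. Like most conditions for saturated feedback [3], these are only sufficient. Could richer Lyapunov functions or larger LMIs eventually certify every design that is globally stable throughout its uncertainty set?

Exact criteria for saturated linear systems are known in the plane [4,5]. Sontag [6] raised the decision problem in general dimension, and Blondel, Bournez, Koiran and Tsitsiklis [7] proved its discrete-time version undecidable. In continuous time, undecidability is known for the Skorokhod problem with a given initial state [8], polynomial vector fields [9,10] and rectified linear flows [11].

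These results do not answer the question. They concern exactly known coefficients, and in [10,11] every stable system can still be certified by a finite search. A designer may reasonably ignore systems that lose stability under arbitrarily small changes. For reachability on bounded domains, robustness to noise does restore decidability [12,13]. Robust forms of undecidability exist for hybrid automata with perturbed trajectories [14] and for probabilistic automata [15]. We know of none for the stability of a differential equation in which every coefficient is uncertain.

This paper proves such a result for the average system of [1]. In a fixed dimension, no algorithm separates the following two cases (Theorem 1):

- the system is globally asymptotically stable (GAS) for all constant gains and Hessians within a given distance of the nominal ones;
- the nominal system has an unbounded solution.

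This holds even for $K=-H_0^{-1}$ with $0<H_0\le H\le(1+\varrho)H_0$, for any fixed $\varrho>0$. The dimension is very large, the margin depends on the instance, and no bound on the conditioning of $H$ is claimed.

The obstacle is that a small error in a coefficient eventually corrupts a simulated computation, which may then halt falsely. Our network therefore follows each computation with much longer experiments on its own coefficients. It reports halting only if these experiments show that the computation was accurate. The simulation uses Branicky's two-phase scheme [16] and makes errors summable, as in [9,11]. The idea of a program that tests itself appears in another setting in [17].

**Notation.** The element-wise unit saturation is $\sigma$. We write $[x]=(1+\sigma(x))/2$ and $\Phi(x)=\int_0^x\sigma$. The maximum norm and its induced norm are denoted by $|\cdot|$, the $j$-th row of $X$ by $X_{(j)}$, and the first unit vector by $e_1$. A derivative on the right of a defining equation abbreviates the nominal expression that defines it. Constants in $O(\cdot)$ are computable from the parameters already chosen.

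## 2 Extremum Seeking Control under Gradient Saturation

### 2.1 Probing and Demodulation Signals

Consider the map
$$y=Q^*+\tfrac12(\theta-\theta^*)^\top H(\theta-\theta^*),\qquad H>0.$$
Let $S_i(t)=a_i\sin\omega_it$ and $M_i(t)=(2/a_i)\sin\omega_it$. The $\omega_i$ are fixed, distinct, positive rational multiples of $\omega$, and $T$ is the common period. With $y=0$ for $t<0$, the loop is
$$\theta=\hat\theta+S(t),\qquad \dot{\hat\theta}=\sigma\Big(\frac KT\int_{t-T}^tM(s)y(s)\,ds\Big).\tag{1}$$
In [1] the saturation acts on $KM(t)y(t)$ itself. Averaging does not commute with saturation, so we saturate after a one-period mean. The model analyzed in [1] is then the true average (Appendix A).

### 2.2 Average Closed-Loop System

For $\tilde\theta=\hat\theta-\theta^*$, that model is
$$\dot{\tilde\theta}=\sigma(KH\tilde\theta).\tag{2}$$
If $A=KH$ is invertible, the substitution $v=A\tilde\theta$ gives
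$$\dot v=A\sigma(v).\tag{3}$$
Equation (3) is also the input-saturation model of [1] with $\theta^*=0$ and zero anti-windup gain.

A negative definite diagonal gain makes (2) GAS, and so does the exact Newton gain $-H^{-1}$. The difficulty lies in verifying other gains.

**Problem 1.** Given rational $K$, $H$ and $\bar\delta>0$, accept if (2) is GAS for all constant pairs $(K',H')$ within $\bar\delta$ of $(K,H)$. Reject if (2) is not GAS for $(K,H)$. In all other cases either answer is allowed.

Any exact test of global stability over a polytope of Hessians would solve Problem 1.

## 3 A Saturated Network That Tests Itself

### 3.1 Simulation of a Counter Machine

Fix a two-counter machine whose set of non-halting inputs is not recursively enumerable [18]. A configuration $c\in\mathbb Z^3$ consists of an instruction number $c_1\ge0$ and two counters. Each rule $\tau$ adds a vector $\Delta_\tau$. Its guard is a finite set of inequalities $\pi(c)\ge1$, where $\pi(c)=\pm c_i+\text{integer}$. At most one rule applies. Halting means $c_1=0$, and then no rule applies. Let $c^0,c^1,\dots$ be the computation on the given input, continued constantly after halting.

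For $X=(X_0,\dots,X_3)$, let $\hat\pi(X)$ be the linear form with $\hat\pi(1,c)=\pi(c)$, and put
$$F(X)=2X+2\sum_\tau\max\Big\{0,\min_{\pi\in\tau}\min\{X_0,\,2\hat\pi(X)-X_0/2\}\Big\}(0,\Delta_\tau).$$
If $X_0>0$ and $|X_i/X_0-c_i^j|\le1/4$ for all $i$, the weight of a rule is $X_0$ if it applies and $0$ otherwise. Hence
$$F_0(X)=2X_0,\qquad F_i(X)-c^{j+1}_iF_0(X)=2(X_i-c_i^jX_0).\tag{4}$$

An *expression* is a finite nesting of maxima and minima of rational affine functions. Rational linear combinations of expressions are expressions. A *gate* $\langle f\rangle$ is any signal in $[0,1]$ that equals $1$ when $f\ge1$ and $0$ when $f\le0$. Put $\{f\}=\langle f\rangle-\langle-f\rangle$ and consider
$$\begin{aligned}
\dot\varphi_1&=\{\varphi_1\}-2\{\varphi_2\},\qquad \dot\varphi_2=\{\varphi_1\},\\
\dot Y_i&=\langle\min(\varphi_1,F_i(X)-Y_i)\rangle-\langle\min(\varphi_1,Y_i-F_i(X))\rangle,\\
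\dot X_i&=\langle\min(-\varphi_1,F_i(Y)-X_i)\rangle-\langle\min(-\varphi_1,X_i-F_i(Y))\rangle,\\
\dot h&=\langle\min(\varphi_1,X_0/2-X_1)\rangle-\langle0\rangle .
\end{aligned}\tag{5}$$
Write $\mathbf x=(\varphi,X,Y,h)$ and $N_0=\max\{1+|c^0|,\max_\tau|\Delta_\tau|\}$. Let $\mathbf x^*$ be the point with $\varphi=(2,-100N_0^2)$, $X=18N_0(1,c^0)$, $Y=0$ and $h=0$.

**Lemma 1.** Consider any solution of (5) starting within $1/8$ of $\mathbf x^*$. If the machine does not halt, $h$ is constant. If it halts, $h\ge2$ after a time $T_h$ that does not depend on the solution.

**Proof.** A *stage* is an interval between sign changes of $\varphi_1$. Suppose one begins with $0\le\varphi_1\le3$ and $\varphi_2=-R\le-90$. For a time at least $R-1$ we have $\varphi_2\le-1$ and $\dot\varphi_1\ge2$, with $\dot\varphi_1=3$ once $\varphi_1\ge1$. Afterwards $\dot\varphi_1\ge-1$ and $\dot\varphi_2=1$ as long as $\varphi_1\ge1$, and $\dot\varphi_1\le-1$ once $\varphi_2\ge1$.

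Thus the stage lasts at most $6R$, has $\varphi_1\ge1$ for a time at least $R$, and ends with $3R-6\le\varphi_2\le4R$. By symmetry, stage $j\ge0$ has $|\varphi_1|\ge1$ for a time at least $96N_0^23^j$.

In even stages $X$ is frozen and $Y_i$ approaches $F_i(X)$ monotonically. Its speed is $1$ while $\varphi_1\ge1$ and the distance is at least $1$. Odd stages exchange the roles of $X$ and $Y$. Let $X^j$ be the vector frozen in stage $j$. We claim that
$$|2^{-j}X_0^j-18N_0|\le2,\qquad |X_i^j-c_i^jX_0^j|\le4N_02^j.\tag{6}$$

Suppose (6) holds up to stage $j$. Then (4) applies. Since $1+|c^j|\le(j+1)N_0$, the distance to be covered in stage $j$ is at most $90N_0^23^j$. Hence $|X^{j+1}-F(X^j)|\le1$. Summing these errors with (4) gives (6) at stage $j+1$, because $\sum2^{-l}=2$ and $\sum(l+1)2^{-l}=4$.

By (6), in even stages $X_0/2-X_1$ is negative before halting and at least $1$ afterwards. ∎

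We now realize (5) by a network $\dot q=k(W\sigma(z)+b-\sigma(q))$, $\dot z=V\dot q+B\sigma(z)$.

**Lemma 2.** There are rational $B,W,b$ depending only on the machine, and rational $V$, $k>0$, $\delta>0$ computable from the input, with the following properties. Put $q^*=b+e_1/2$.

(a) For $|s|\le1$, the vector $Ws+b$ has norm at most $3/4$ and first component $0$. The matrices $B$ and $VW$ have zero diagonals.

(b) Let $\mathcal S_j$ be the set of $s$ with $B_{(j)}s=0$, $s_j=0$ and $s_l=\pm1$ for $l\ne j$. Then $\mathcal S_j$ spans $\{s:B_{(j)}s=0,\ s_j=0\}$.

(c) Put $\hat z(t)=V(q(t)-q^*)+\int_0^tB\sigma(z)$. Suppose that, on an interval starting at $0$,
$$|q(0)-q^*|\le\delta,\quad |\dot q-k(W\sigma(z)+b-q)|\le\delta,\quad |z_j-\hat z_j|\le\delta(1+|\hat z_j|)\ \ \forall j.$$
If the machine does not halt, then $|z_1|\le1/4$ there. If it halts, then $\sigma(z_1)=1$ after time $T_h+1$.

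**Proof.** We assign to each coordinate of $z$ an affine *formula* in $(\mathbf x,q)$. The formula of $z_1$ is $h$.

Each node $f$ in the expression trees of (5) receives a filter $q_f$, intended to track $\sigma(f(\mathbf x))/4$. Saturation commutes with maxima and minima, and for $|\alpha|,|\alpha'|\le1$,
$$\begin{aligned}\max(\alpha,\alpha')&=\sigma(\alpha)+1+\sigma(\alpha'-\alpha-1),\\ \min(\alpha,\alpha')&=\sigma(\alpha)-1+\sigma(\alpha'-\alpha+1).\end{aligned}$$
A leaf $f$ receives one coordinate with formula $f$, and its filter's target is a quarter of that coordinate's saturation. An inner node receives two coordinates. Their formulas are the arguments of $\sigma$ above, with $\alpha,\alpha'$ equal to four times the children's filters. Its target is a quarter of the corresponding right-hand side. An extra filter $q_1$ has target $0$. These targets define $W$ and $b$.

Each gate $\langle f\rangle$ receives $2J$ coordinates with formula $16q_f-2$. Its value is the mean of $[z_l]$ over them. Gates occur in (5) only in differences, so (5) becomes $\dot{\mathbf x}=E\sigma(z)$. Write the formulas as $P\mathbf x+V'q+\mathbf c$, and set
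$$B=PE,\qquad V=V'+V_0e_1^\top,\qquad V_0=-2(P\mathbf x^*+V'q^*+\mathbf c).$$

Only gate coordinates have nonzero columns in $B$, and their rows are zero. No coordinate reads a filter that it feeds. This proves (a).

Each row of $B$ is a rational linear form in the means of the gate groups. Choose $J$ so that the kernel of each such form has a basis with entries in $J^{-1}\mathbb Z\cap[-1,1]$. Sign vectors attain these means. Permuting signs within groups of mean zero, and changing signs outside the groups, supplies the remaining directions. This proves (b).

For (c), define $\mathbf x=\mathbf x^*+\int_0^tE\sigma(z)$. Then $\hat z$ equals the vector of formulas plus $V_0q_1$. For small $\delta$ we have $|\sigma(z_j)-\sigma(\hat z_j)|\le3\delta$, and $\sigma(z_j)=\sigma(\hat z_j)$ when $|\hat z_j|\ge3/2$.

Since $|\dot{\mathbf x}|\le3$, each $\sigma(f(\mathbf x(t)))$ has a Lipschitz constant independent of $k$. Also $|q_1|\le e^{-kt}+\delta/k$. By induction on the height of a node, we can choose $k$ large and $\delta$ small so that
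$$|q_f-\sigma(f(\mathbf x))/4|\le1/32\qquad\text{for }t\ge1/24.$$
From then on, a gate's formula is at least $3/2$ when $f\ge1$ and at most $-3/2$ when $f\le0$. The term $V_0q_1$ is negligible for large $k$, so all gates are valid. Since $|\mathbf x(1/24)-\mathbf x^*|\le1/8$ and $\hat z_1=h$, Lemma 1 gives (c). ∎

### 3.2 A Schedule of Runs and Tests

Lemma 2(c) does not tolerate an error in $B$ over long times. We therefore add a supervisor that executes two kinds of *jobs*.

- A *run* holds every $z_l$ at level $0$ and then releases the network. It watches $z_1$, with target $1$.
- A *test* $(j,s,a)$, where $s\in\mathcal S_j$ and $a=\pm1/2$, holds $z_j$ at level $a$. It pushes every other $z_l$ deep into saturation with sign $s_l$, and then releases the network. It watches $z_j$, with target $a$.

List one run followed by all tests, and write this list twice. Number the jobs $1,\dots,I$. Job $i$ watches $z_{j_i}$ with target $a_i$.

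Let $\alpha=4\rho^{2I+4}$ and $\alpha'=(1+\alpha)(\rho-1)/(\rho-2)$. With an external input $r$, the supervised network is
$$\begin{aligned}
\dot m_i&=1+\alpha[m_i]-\alpha'[m_i']-\alpha\rho^{2i}r,\quad \dot m_i'=k_3(\rho[m_i]-1)\quad(i\le I+1),\\
\dot q&=k\Big(W\sigma(z)+b-\sigma(q)+\tfrac12e_1\textstyle\sum_{\text{runs}}[m_i']\Big),\\
\dot z&=V\dot q+B\sigma(z)+k_1(\mathbf 1-\sigma(w))+\textstyle\sum_{i\le I}[m_i']f_i,\\
\dot w&=k_1(k_2\mathbf 1+\sigma(z)-2\sigma(w))+\textstyle\sum_{i\le I}[m_i']f_i',\\
\dot g_i^\pm&=\pm(\sigma(z_{j_i})-a_i)+\tfrac{4(\rho-1)}{1+\alpha}\dot m_{i+1}-4.01\quad(i\le I),\\
\dot o_1&=1-\alpha\rho^{2I+4}r-k_4\textstyle\sum_{i,\pm}[g_i^\pm],\qquad \dot o_2=k_5([o_1]-\sigma(o_2)).
\end{aligned}\tag{7}$$
Here $m,m'$ are timers, $w$ regulates $z$, $g$ detects missed targets, and $o_2$ is the output.

Put $M_0=1+\sup|V\dot q+B\sigma(z)|$. The $l$-th components of $(f_i,f_i')$ are $k_1(a-1,a-k_2)$ if job $i$ holds $z_l$ at level $a$. They are $(4\rho M_0s_l,0)$ if it pushes $z_l$.

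Let $\xi$ be the state of (7). Given $\ell\ge\ell_0$, put $T_i=\alpha\rho^{2i}\ell$. A solution on $[0,t_f]$, with an additive disturbance $\nu(t)$, is *admissible* if:

- $|\xi(0)|\le\eta_1$, $|\nu|\le\eta_1$ and $T_{I+2}\le t_f\le3T_{I+2}$;
- $r=1$ on $[0,\ell]$, $|r|\le2$, and $|\int_0^tr-\ell|\le3+\eta_1t$ for $t\ge\ell$.

Define $\delta'=\min(\delta,10^{-3})/(4+4|V|)$ and the *score*
$$J_i=\frac1{T_{i+1}}\int_0^{T_{i+1}}(\sigma(z_{j_i})-a_i)\,dt .$$

**Lemma 3.** One can compute $k_1,k_2,k_3$ and, for every sufficiently large $\rho\ge2000$, constants $k_4,\ell_0$ with the following property. For each $k_5\in(0,1/32]$ and sufficiently small $\eta_1$, every admissible solution has *windows* $[S_i,S_i']$, with $S_i\le0.001T_{i+1}$ and $0.999T_{i+1}\le S_i'\le T_{i+1}$, such that:

(a) On each window $w\ge1$, $|q|\le1$, and $m,m',g,o_1\le-1$. Also $|o_2|\le1/4$ on $[0,T_{I+1}]$.

(b) At $S_i$, the held coordinates are within $\delta'$ of their levels. In a run, $|q(S_i)-q^*|\le\delta'$. Throughout the window of a test, $\sigma(z_l)=s_l$ for $l\ne j$, and $V_{(j)}q$ varies by at most $\delta'$.

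(c) If some $|J_i|\ge0.02$, then $|o_2|\le1/4$ on $[0,t_f]$. If all $|J_i|\le0.005$, then $o_1\ge1$ on $[1.1T_{I+2},t_f]$.

**Proof.** *Timers.* The input makes $m_i,o_1\le-1$ by time $1$, and $m_i',g_i^\pm\le-1$ after a bounded time. Replace $[\cdot]$ momentarily by the unit step. Direct integration gives:

- $m_i>0$ on $(T_i,2T_i)$;
- $m_i$ has its peak $(1+\alpha)T_i/(\rho-1)$ at time $\rho T_i/(\rho-1)$;
- $m_i'>0$ from that time until $\rho T_i$. We call this interval *preparation* $i$.

At its end $m_i\le-\alpha T_i$, so the timer does not fire again before $t_f$.

At each of the four crossings, the speed of the crossing coordinate is bounded away from zero throughout $[-1,1]$. The true values and crossing times therefore differ from these by $O(1+\eta_1t)$. Large $\ell_0$ and small $\eta_1$ make the errors an arbitrarily small multiple of $T_1$.

*Preparation.* Earlier preparations last at most $2T_i/\rho$ in total. Thus $|z|,|w|\le CT_i$ when preparation $i$ starts, with $C$ independent of $\rho$.

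A coordinate that is not being held has $\dot w_l\ge k_1(k_2-4)>0$. A pushed coordinate therefore has $w_l\ge1$ and $s_l\dot z_l\ge3\rho M_0$. For large $\rho$ it saturates in the first half of the preparation and reaches depth $2\rho^2M_0T_i$. It then stays saturated until $T_{i+1}$, since its subsequent speed is at most $M_0$.

For a held coordinate, put $\chi=\sigma(w_l)-\sigma(z_l)$. Up to errors at most $M_0$,
$$\dot z_l=-k_1(\sigma(z_l)-a)-k_1\chi,\qquad \dot w_l-\dot z_l=-k_1\chi .$$
Hence $E=|z_l-a|+2|w_l-z_l|$ satisfies
$$\dot E\le-\tfrac12k_1\min(1,E)+3M_0 .$$
For large $k_1$ and $\rho$, $E\le8M_0/k_1$ in the second half of the preparation. In a run, $q$ consequently settles within $O(1/k_1)+O(\eta_1)$ of $q^*$. In a test, $(VW)_{jj}=0$ implies that $V_{(j)}q$ has a constant target from the middle of the preparation until $T_{i+1}$.

*Release.* The signal $[m_i']$ falls to zero within time $3/k_3$. Each held $w_l$ then saturates within time $2/(k_1(k_2-4))$, while $z_l$ moves by at most $6/(k_2-4)$. Let $S_i$ be the end of this transient, and take $S_i'=0.999T_{i+1}$. Choosing $k_1,k_2$, then $k_3$, then $\rho$ large gives (b).

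*Scores.* Put $T=T_{i+1}$. The following estimates hold up to the timer errors. Outside $[T,2T]$ we have $g_i^\pm\le-2t$, so no $g_i^\pm$ is active in a window. Also $o_1\le-1$ on $[1,0.9T_{I+2}]$. This gives (a).

If $|J_i|\le0.005$, then on $[T,2T]$,
$$g_i^\pm\le0.005T+2(t-T)+4T-4.01t\le-0.005T .$$
When this holds for every $i$, we get $o_1=t-T_{I+2}+O(1+\eta_1t)$ for $t\ge\ell$.

If $|J_i|\ge0.02$, one of $g_i^\pm$ reaches $0.01T-6.01T/(\rho-1)\ge0.005T$ at the peak of $m_{i+1}$. Its speed has a bound independent of $k_4$, so it exceeds $1$ for a time proportional to $\ell$. Choose $k_4$ so that this subtracts at least $3T_{I+2}$ from $o_1$. Then $o_1\le-1$ on $[1,t_f]$, which proves (c). ∎

### 3.3 Constant Errors Cannot Produce a False Report

**Lemma 4.** For sufficiently large $\rho$ and sufficiently small $\eta_1$, the following holds for every admissible solution.

(a) Suppose that on all windows of one of the two lists,
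$$\dot z-V\dot q=\tilde B\sigma(z)+\tilde b+\dot\beta,\qquad|\tilde B-B|\le\eta_1,\quad|\beta|\le\eta_1,\tag{8}$$
with the same constant $\tilde B,\tilde b$. If the machine does not halt, then $|o_2|\le1/4$ on $[0,t_f]$.

(b) If the machine halts, $\nu=0$ and $\ell$ is large enough, then $\sigma(o_2)\ge0.99$ on $[1.2T_{I+2},t_f]$.

**Proof.** (a) By Lemma 3(c), it suffices to show that the scores in this list cannot all satisfy $|J_i|<0.02$. Suppose they do.

Consider a test $(j,s,a)$ with index $i$. Put $T=T_{i+1}$ and
$$f(x)=\tilde B_{(j)}s+\tilde b_j+\tilde B_{jj}x .$$
By (8) and Lemma 3(b), $z_j$ stays within $0.01$ of $\bar z(t)=a+\int_{S_i}^tf(\sigma(z_j))$. If $f>1/T$ on $[a-1/4,a+1/4]$, then
$$\bar z(t)\ge a+\min\{0.2,(t-S_i)/T\}.$$
This gives $J_i>0.09$, a contradiction. The case $f<-1/T$ is symmetric. Hence $|f|\le1/T$ somewhere within $1/4$ of $a$.

Let $T_*$ be the value of $T_{i+1}$ for the run of this list. Every test has $T\ge\rho^2T_*$. The two levels $a=\pm1/2$ give two points at least $1/2$ apart at which the affine function $f$ is small. Therefore
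$$|\tilde B_{jj}|,\ \ |\tilde B_{(j)}s+\tilde b_j|\le\frac4{\rho^2T_*}\qquad\text{for all }s\in\mathcal S_j .$$
Since $\mathcal S_j=-\mathcal S_j$, Lemma 2(b) yields numbers $\mu_j=1+O(\eta_1)$ such that
$$|\tilde B_{(j)}-\mu_jB_{(j)}|+|\tilde b_j|\le\frac{C_B}{\rho^2T_*},\tag{9}$$
where $C_B$ depends only on $B$.

Now integrate (8) over the window of the run, whose length is at most $T_*$. Measure time from its start. Then (9) and Lemma 3(b) give
$$|z_j-\mu_j\hat z_j|\le\delta/4+C_B\rho^{-2}+O(\eta_1)\le\delta .$$
Lemma 2(c) applies, so $|z_1|\le1/4$ throughout the run. Its target is $1$, so its score is below $-1/2$. This is a contradiction.

(b) Now (8) holds with $\tilde B=B$ and $\tilde b=\beta=0$. In each test $z_j$ stays within $2\delta'$ of $a$. In each run $\sigma(z_1)=1$ after time $T_h+1$. All scores are therefore at most $0.005$ in magnitude. Lemma 3(c) and the equation of $o_2$ finish the proof. ∎

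## 4 Stability Analysis

### 4.1 Closed-Loop System

It remains to handle arbitrary initial states and to assign the spectrum. We use a weakly damped oscillator that switches (7) on briefly in each large half-turn. Between these pulses the network resets. A report of halting feeds energy back to the oscillator.

Choose distinct rational numbers in $[1.73,1.735]$, with all ratios at most $1+\varrho$. They serve as $\lambda_0,\lambda_1,\lambda_2,\lambda_4,\lambda_5$, the entries of two diagonal matrices $\Lambda,\Lambda'$, and the negatives of the roots of
$$s^3+b_1s^2+(1+b_2)s+b_1,\qquad b_1,b_2>0.\tag{10}$$
For the last three, take $\mu\ne\mu'$ slightly above $\sqrt3$, together with $(\mu+\mu')/(\mu\mu'-1)$.

Put $\vartheta=1/(2\alpha\rho^{2I+4})$, $\kappa_1=\kappa$ and $\kappa_2=(1-\vartheta)\kappa$. The oscillator and the pulse generators are
$$\begin{aligned}
\dot x_1&=-\sigma(x_2)-\gamma\sigma(x_3)+\varepsilon e,\qquad \dot x_2=\sigma(x_1),\\
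\dot x_3&=(b_2/\gamma)\sigma(x_1)-b_1\sigma(x_3),\\
\dot d_j&=\kappa_j\sigma(x_1)-p_j,\qquad p_j=\lambda_j\big(\sigma(x_1)-\sigma(x_1-d_j)\big),\quad j=1,2.
\end{aligned}\tag{11}$$

Write (7), with $r=1-p_2$, as $\dot\xi=\mathcal B\sigma(\xi)+\mathbf b+\mathbf b'p_2$. With $\chi=\sigma(\xi+\zeta)-\sigma(\xi)$, replace it by
$$\begin{aligned}
\dot\zeta_0&=k_6(p_1+p_2)-\lambda_0\sigma(\zeta_0),\qquad \dot\zeta=k_6(p_1+p_2)\mathbf 1-\Lambda'\chi,\\
\dot\xi&=-\Lambda\sigma(\xi)-(\mathcal B+\Lambda)\chi+\big(\mathbf b+(\mathcal B+\Lambda)\mathbf 1\big)\sigma(\zeta_0)+\mathbf b'p_2 .
\end{aligned}\tag{12}$$
When $\zeta_0\ge1$ and $\xi+\zeta\ge\mathbf 1$, the last equation is exactly (7).

The feedback $e$ is given by
$$\begin{aligned}
u&=0.8p_1+0.4\sigma(o_2),& \dot x_4&=\lambda_4(u/4-\sigma(x_4)),\\
e&=4\sigma(x_4)-\sigma(x_5),& \dot x_5&=4\dot x_4+\lambda_5e .
\end{aligned}\tag{13}$$
We have $|u|<3.2$ and $|1-\lambda_4/\lambda_5|<0.003$. Thus
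$$\dot x_5=\lambda_5(\tilde u-\sigma(x_5)),\qquad|\tilde u-u|\le0.03 .\tag{14}$$

In the coordinates
$$v=(x_1,\dots,x_5,\ x_1-d_1,\ x_1-d_2,\ \zeta_0,\ \xi,\ \xi+\zeta),$$
equations (11)–(13) have the form (3). The dimension $n$ does not depend on the input. The linearization is block triangular in the order
$$x_5-4x_4,\quad(x_1,x_2,x_3),\quad d_1,\ d_2,\quad\zeta_0,\ \zeta,\ \xi,\quad x_4 .$$
The oscillator block has characteristic polynomial (10). So the eigenvalues of $-A$ are exactly the chosen numbers.

We study
$$\dot v=(A+\Delta)\sigma(v),\qquad|\Delta|\le\eta,\tag{15}$$
with $\Delta$ constant. After $k_1,k_2,k_3,\rho,k_4,\ell_0$, the parameters are fixed in this order:

1. $D_*=(2\ell_0+200)/\vartheta$ and $k_5=1/(32D_*)$;
2. $\eta_1\le k_5$ small, and then $k_6$ large;
3. $\varepsilon=\min(10^{-4},\eta_1/20)$;
4. $\kappa\le\min(10^{-5},\eta_1/10)$ small, and $\gamma=\varepsilon\kappa/100$;
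5. $\eta$ small.

System (15) is odd, so we describe only what happens for $x_1\ge0$.

### 4.2 Pulses and Resets

Both $\dot x_1+\sigma(x_2)$ and $\dot x_2-\sigma(x_1)$ are at most $10^{-3}$ in magnitude. Far from the origin, $(x_1,x_2)$ therefore moves along nearly square orbits.

A *half-turn of radius* $R\ge1000$ starts at time $t_1$ at $(0,-R)$ and ends at the next zero $t_2$ of $x_1$. First $x_1$ rises at speed $1\pm10^{-3}$ for a time at least $0.9R$. Then $x_2$ crosses $[-1,1]$ in less than three time units. Finally $x_1$ falls at speed $1\pm10^{-3}$, passing $1$ at a time $t_3$. Throughout, $|x_1|+|x_2|\in[0.9R,1.1R]$, and $t_2-t_1\le3R$.

Let $t_0$ be the first time after $t_1+2$ at which $\min(x_1,x_1-d_1,x_1-d_2)=1$.

**Lemma 5.** Every solution of (15) has a time after which the following hold.

(a) $|p_j|\le1.01$, and $\lambda_j|d_j|\le0.4$ whenever $x_1=0$. If $x_1\ge0$, then $p_j\ge-0.4$.

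(b) Every instant with $p_1\ge1/2$ lies in the part $[t_0,t_2]$ of a half-turn with $R\ge1/(100\kappa)$.

(c) In every half-turn with $R\ge1/(100\kappa)$, $|(\zeta_0,\zeta,\xi,x_4,x_5)(t_0)|\le\eta_1/2$.

This time is $0$ if $x_2(0)\le-1/(100\kappa)$ and all other coordinates start at zero.

**Proof.** (a) Drop the index $j$. For $x_1\ge0$ put $\hat d=d-x_1+\sigma(x_1)$ and
$$\Psi=\max\{-\lambda d,\ \lambda\hat d-0.61\sigma(x_1)\}-0.4 .$$
At $x_1=0$ this equals $\lambda|d|-0.4$, so it extends to an even Lipschitz function of $(x_1,d)$. Suppose $\Psi\ge0$.

If the first entry is active, then $p\le0$, and $p\le-0.4$ when $x_1\le1/2$. Thus $\dot d\ge\kappa/8$.

If the second entry is active, then $p\ge\lambda\min(\hat d,1)\ge0.4+0.61\sigma(x_1)$. For $x_1<1$ the derivative of this entry is at most $\lambda(2\kappa-0.4)+0.611<0$. For $x_1>1$ it is at most $\lambda(2\kappa-1.01+1.001)<0$.

Hence $\Psi\le0$ after a finite time, which gives (a).

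(b) If $\lambda d>0.4$, then $x_1>0$. Treating $x_1\le1$ and $x_1\ge1$ separately gives
$$\dot d\le2\kappa\dot x_2-\kappa/2 .$$
An interval with $\lambda d>0.4$ is bounded, since otherwise $x_2\to\infty$ while $x_1>0$. All sufficiently late such intervals therefore start with $\lambda d=0.4$.

Before $\lambda d$ reaches $1/2$, $x_2$ must increase by more than $1/(35\kappa)$. This places the instant on a half-turn with $R\ge1/(100\kappa)$. On such a half-turn $d\le0.4/\lambda+2\kappa(t-t_1)$. Thus $p<1/2$ on $[t_1,t_1+2]$ and $p=0$ on $[t_1+2,t_0]$, and $t_0$ lies in the falling phase. This proves (b). It also shows that, from some time $t_\circ$ on,
$$|d_j|\le1+7\kappa(|x_1|+|x_2|).\tag{16}$$

(c) The variables $\zeta_0,\zeta,\xi,x_4,x_5$ form a cascade. Call $\chi_l$ the output of $\zeta_l$, and let every other variable have its saturation as output. Each output vanishes or has the sign of its variable. It enters its own equation with a negative coefficient, and otherwise enters only later equations. If the absolute outputs sum to less than $1$, they equal the variables.

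Choosing weights backwards along the cascade therefore gives a weighted $\ell_1$ norm $U$ with
$$\dot U\le\Gamma(|p_1|+|p_2|+\eta)-\min(1,U/\Gamma),\tag{17}$$
where $\Gamma$ does not depend on $\varepsilon,\kappa,\gamma$.

Let $t_*$ be the last time in $[t_\circ,t_1+2]$ with $U\le\Gamma$, or $t_\circ$ if there is none. Put $s=t_1+2-t_*$. Since $\frac d{dt}|d_j|\le2\kappa-|p_j|$, (16) gives
$$\int_{t_*}^{t_1+2}|p_j|\le2+7\kappa R+23\kappa s .$$
For small $\kappa$, (17) yields
$$U(t_1+2)\le U(t_*)-s/4+4\Gamma+14\Gamma\kappa R\le R/10 .$$
The last step uses $R\ge1/(100\kappa)$. When $U(t_*)>\Gamma$, it also uses that $t_1$ is late.

Both pulses now vanish for a time at least $0.9R-2$. By (17), $U$ falls to $\Gamma$ within time $R/5$ and then decays exponentially toward $O(\eta)$. Small $\kappa$ and $\eta$ give (c).

For the special initial state, $\Psi\le0$ and $U=0$ from the start. ∎

**Lemma 6.** Consider a half-turn as in Lemma 5(c).

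(a) If the machine does not halt, then $|o_2|\le1/4$ whenever $p_1\ge1/2$.

(b) If it halts, $\Delta=0$ and $R$ is large enough, then $x_5(t_2)\ge\kappa R/15$.

**Proof.** *Switching on.* If $t_0=t_3$, then $d_j(t_3)\le0$ and $p_1<1/2$ throughout. This cannot happen for large $R$, so assume $t_0<t_3$.

From the time at which $x_1-d_j$ reaches $1$ until $t_3$,
$$\dot p_j=\lambda_j(1-p_j+n_j(t)),\qquad|n_j|\le\min(0.003,\eta_1).\tag{18}$$
Let $t_4\ge t_3$ be the last time in the half-turn with $p_1\ge1/2$, or $t_3$ if there is none after $t_3$. After $t_3$, $d_1$ decreases while $\lambda_1d_1>0.4$. Thus $p_1\ge1/2$ on $(t_3,t_4]$. Together with (18) and $p_2\ge-0.4$, this gives
$$p_1+p_2\ge0.1\min(t-t_0,1)\qquad\text{on }[t_0,t_4].$$

Choose $M_1\ge\sup|\dot\xi|+5$, which is independent of $k_6$. Put $\tau_0=\eta_1/(2M_1)$ and require $k_6\tau_0^2/20\ge2+M_1\tau_0$. Then $|\xi|\le\eta_1$ until $t_0+\tau_0$. From then until $t_4$ we have $\zeta_0\ge1$ and $\xi+\zeta\ge\mathbf 1$, so (7) holds with a disturbance at most $\eta$.

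*Length of the pulse.* Put $D=x_1(t_0)-1=\max_jd_j(t_0)$. If $D<D_*$, then $t_4-t_0\le2D_*$ and $|\dot o_2|\le3k_5$ after switching on. So (a) holds.

Let $D\ge D_*$. Up to an error at most $1$,
$$d_j(t_0)=(\kappa_j+O(\eta))(t_0-t_1).\tag{19}$$
Hence $p_1$ starts first. Measure time from $t_0+\tau_0$. Then $p_2$ starts at a time $\ell\in[0.96,1.04]\vartheta D$, and $T_{I+2}=\ell/(2\vartheta)\in[0.48,0.52]D$. Both $t_3$ and $t_4$ lie in $[0.99,1.01]D$. Integrating (18) shows that the solution of (7) is admissible up to $t_4$.

*Constancy of the errors.* Until $t_3$ we have $x_1,x_2\ge1$ and $\dot x_3\ge1$. So $\sigma(x_3)$ is constant on all windows of at least one of the two lists. This is why the list was written twice.

On these windows, split $v$ into $z$, the vector
$$v_f=(q,o_2,x_4,x_5,x_1-d_1,x_1-d_2),$$
and the remaining coordinates. By Lemma 3(a), the remaining coordinates have one fixed saturated sign vector.

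Moreover $|v_f|\le1$ there. For $q$ and $o_2$ this is Lemma 3(a), and for $x_1-d_j$ it follows from (18). For $x_4,x_5$ it follows from Lemma 5(c), (13) and (14), since $|u|\le0.91$ up to time $T_{I+1}$.

The principal block of $A$ on $v_f$ is invertible. To see this, consider a vector of saturations in its kernel. The rows of $q$ and $o_2$ make those components zero. The combination $\dot x_5-4\dot x_4$ gives $e=0$. The rows of $x_1-d_j$, and then of $x_4$, make those components zero. Finally $e=0$ makes the component of $x_5$ zero.

For small $\eta$ we can thus solve the equations of $v_f$ for $\sigma(v_f)$. The result is an affine function of $\sigma(z)$ and $\dot v_f$, and it is the same on all these windows. Substitution into the equations of $z$ and $q$ gives
$$\dot z-V\dot q=\tilde B\sigma(z)+\tilde b+E\dot v_f,$$
where $\tilde B-B$, $\tilde b$ and $E$ are constant and $O(\eta)$. This is (8) with $\beta=Ev_f$. Lemma 4(a) proves (a).

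*Halting.* By (19), $D\ge0.9\kappa R-1$. By Lemma 4(b) and (18), $u\ge1.188$ during a time at least $D/3$ ending at $t_3$. There (14) gives $\dot x_5\ge1/4$. Earlier in the pulse $u\ge-0.4$, so $x_5\ge-1$. Hence $x_5(t_2)\ge0.075\kappa R-O(1)$, which proves (b). ∎

### 4.3 Undecidability with a Robustness Margin

**Theorem 1.** There is a dimension $n$ with the following property. Given a rational $\varrho>0$ and an input of the machine, one can compute rational symmetric $n\times n$ matrices $H_0,H$ and a rational $\bar\delta>0$, with
$$0<H_0\le H\le(1+\varrho)H_0,$$
such that for $K=-H_0^{-1}$:

(a) If the machine does not halt, the origin of (2) is GAS and locally exponentially stable for every constant real pair $(K',H')$ with $|K'-K|\le\bar\delta$ and $|H'-H|\le\bar\delta$.

(b) If the machine halts, (2) with $(K,H)$ has an unbounded solution.

**Proof.** *The machine does not halt.* Consider any solution of (15). By Lemmas 5 and 6(a), eventually $|u|\le0.91$. By (13) and (14), $x_4$ and $x_5$ eventually stay unsaturated. Then $\dot e=-\lambda_5e+O(\eta)$, so eventually $e=O(\eta)$.

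From then on, $\mathcal V=\Phi(x_1)+\Phi(x_2)+(\gamma^2/b_2)\Phi(x_3)$ satisfies
$$\dot{\mathcal V}\le-(\gamma^2b_1/b_2)\,\sigma(x_3)^2+O(\eta).$$
On each unit interval, either $\mathcal V$ decreases by at least $\eta$, or $\int\sigma(x_3)^2=O(\eta)$.

All coordinates are Lipschitz in time. In the second case we therefore have $x_3=O(\eta^{1/3})$ on the interval. Integrating the equation of $x_3$ over subintervals gives $x_1=O(\eta^{1/6})$. The equation of $x_1$ then gives $x_2=O(\eta^{1/12})$ in the same way.

Since $\mathcal V\ge0$, the second case must occur, and afterwards $\mathcal V=O(\eta^{1/6})$. For $|x_1|\le1/2$ we have $|p_j|\ge\lambda_j\min(|d_j|,1/2)$. So (11) and (17) give
$$\limsup_{t\to\infty}|v(t)|=O(\eta^{1/12}).$$
Choose $\eta$ so that this bound is below $1$ and every $A+\Delta$ is Hurwitz. Every solution eventually stays in the linear region and converges to zero.

*The machine halts.* Let $\Delta=0$. Start with $x_2=-R$, for large $R$, and all other coordinates zero. Consider a half-turn with $x_5(t_1)\le0$, ending at $x_2=R'$. Differentiating $\Phi(x_1)+\Phi(x_2)$ gives
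$$R'-R=\int_{t_1}^{t_2}(\varepsilon e-\gamma\sigma(x_3))\,\sigma(x_1)\,dt .$$
Here $\sigma(x_1)=1$ except for less than three time units, $\lambda_5e=\dot x_5-4\dot x_4$, and $|x_4|\le1$. By Lemma 6(b),
$$R'-R\ge\Big(\frac1{15\lambda_5}-0.03\Big)\varepsilon\kappa R-O(1)\ge1$$
for large $R$. Also $x_5(t_2)\ge0$, so the argument repeats with the signs reversed. The solution is unbounded.

*Gain and Hessian.* Rescale time so that the smallest eigenvalue of $-A$ is $1$. The eigenvalues are distinct and rational. Thus $A=-P^{-1}LP$ with $P$ rational and $L$ diagonal, $I\le L\le(1+\varrho)I$. Put
$$H_0=P^\top P,\qquad H=P^\top LP .$$
Then $KH=A$. Choose $\bar\delta$ so that every $K'H'$ lies within the rescaled margin of $A$.

All parameters were fixed by inequalities with computable constants, and can be taken rational. The halting time affects only the size of the initial state in (b). ∎

### 4.4 Consequences for Stability Certificates

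**Corollary 1.** In dimension $n$, and for each fixed rational $\varrho>0$:

(a) No algorithm solves Problem 1, even when restricted to the pairs of Theorem 1.

(b) Every recursively enumerable set of rational pairs $(K,H)$ for which (2) is GAS omits infinitely many of the robustly stable pairs of Theorem 1(a).

(c) Infinitely many of those pairs have no global semialgebraic Lyapunov function. By this we mean a semialgebraic, locally Lipschitz, positive definite and radially unbounded function whose upper Dini derivative is negative away from the origin.

**Proof.** An algorithm for Problem 1 would decide halting. A set as in (b) that omitted only finitely many such pairs could be completed by adding them. It would then enumerate the non-halting inputs.

For (c), fix the number and degrees of the polynomials describing the function. The existence of real coefficients that make it a Lyapunov function is a first-order statement over the reals, and hence decidable [19]. The pairs that admit such a function are therefore recursively enumerable, and (b) applies. ∎

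Part (b) covers every sound, computable hierarchy of LMI or sum-of-squares conditions. Part (c) covers piecewise polynomial functions of any degree on finitely many semialgebraic pieces. By Appendix A, parts (a) and (b) also hold for semiglobal practical asymptotic stability of the dithered loop (1).

## 5 Conclusion

In large dimension, sufficient conditions such as those of [1] cannot be refined into a complete algorithmic test of global stability. This remains true for a positive definite quadratic map, a nearly exact Newton gain, and designs that tolerate all constant perturbations of a known size. The mechanism is that constant coefficients can be measured by the system itself, to whatever accuracy a computation needs.

The proof uses constancy in an essential way, so the case of a Hessian that varies along trajectories is left open. So are small dimensions and nonzero anti-windup gains. We also do not know whether the unstable instances can be given a computable margin as well.

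## Appendix A. Averaging of the Dithered Loop

Call (1) *semiglobally practically asymptotically stable* if there is $\beta\in\mathcal{KL}$ with the following property. For all $R,\nu>0$, all sufficiently large $\omega$ and all $|\tilde\theta(0)|\le R$,
$$|\tilde\theta(t)|\le\beta(|\tilde\theta(0)|,t)+\nu\qquad(t\ge0).$$
This holds if and only if (2) is GAS. The argument is standard; compare [20].

For frozen $\hat\theta$, the mean of $My$ is $H\tilde\theta$. Indeed, $MS^\top$ has mean $I$, and the other terms are odd in time. Since $|\dot{\hat\theta}|\le1$, the moving mean in (1) equals $H\tilde\theta(t)+O(T)$ for $t\ge T$, uniformly on bounded sets. By Grönwall's inequality, solutions of (1) and (2) that agree at some time remain $O(T)$-close over any fixed duration.

If the practical bound holds, letting $\omega\to\infty$ and then $\nu\to0$ gives GAS of (2).

Conversely, let $\beta$ be a $\mathcal{KL}$ bound for (2). Choose $r\le\min(R,\nu)$ with $\beta(r,0)\le\nu/2$, and $\tau$ with $\beta(R,\tau)\le r/2$. Take $\omega$ so large that the closeness error over duration $\tau$ is at most $r/2$. The practical bound then holds on $[0,\tau]$. By induction $|\tilde\theta(j\tau)|\le r$ for all $j\ge1$, and so $|\tilde\theta(t)|\le\nu$ for $t\ge\tau$.
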